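# Sharp Complexity of Deterministic Active-Set Methods for Box-Constrained Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-set trust-region methods replace a box-constrained subproblem by an unconstrained one in the variables estimated to be free. We determine how many such reduced subproblems are needed to solve a box-constrained linear system in $n$ unknowns to relative residual $\epsilon$. For deterministic methods that see the matrix only through these subproblems and matrix-vector products, the answer is, up to constant factors,
$$\min\{1/\epsilon,\ (n/\epsilon)^{1/3},\ n\}.$$
Our results include: (a) an algorithm attaining the middle term, also for inconsistent least-squares problems; (b) a lower bound for every deterministic active-set rule in this model, which is of order $n$ at $\epsilon=n^{-2}$, where interior-point methods need only $O(\sqrt n\log n)$ Newton systems; (c) the sharp order when the free variables may carry any fixed number of different weights; (d) bounds for strongly convex problems that match up to a logarithm of the condition number.

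**Key Words.** Box-constrained equations, active-set strategy, trust-region subproblems, oracle complexity, lower bounds.

## 1. Introduction

Consider the system
$$H(x)=0,\qquad x\in X=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$
where $l<u$ and infinite bounds are allowed, together with the problem
$$\min\ \theta(x)=\tfrac12\|H(x)\|^2,\qquad\text{s.t. }x\in X.\tag{2}$$
The trust-region method of Ulbrich (Ref. 2) keeps the bounds in its subproblem. Qi, Tong, and Li (Ref. 1), following Kanzow (Ref. 3), estimate the active set, prescribe the step on it, and solve an unconstrained trust-region subproblem in the other variables. Such reduced subproblems also underlie projected Newton methods (Ref. 4) and the primal-dual active-set method (Ref. 5). Near a regular solution, the active set is identified (Ref. 6) and the reduction does not harm the convergence rate.

What does the reduction cost globally? The question arises already for affine $H$. In that case one box-constrained subproblem with a large radius solves (2), whereas a method using reduced subproblems still has to find the active set.

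Earlier answers concern particular algorithms. Dostál and Schöberl (Ref. 7) give rates in terms of the condition number. Fujishige, Kitahara, and Végh (Ref. 8) give bounds polynomial in $n$ and a circuit imbalance measure. Papadopoulos and Hintermüller (Ref. 9) study the growth of active-set iteration counts under mesh refinement. For comparison, the accelerated projected gradient method needs $O(1/\epsilon)$ products (Ref. 10), and $n$ products reveal the matrix. On solvable systems, path-following methods need $O(\sqrt n\log(2n/\epsilon))$ Newton systems, but these carry arbitrary diagonal weights (Ref. 11). Lower bounds are known for specific interior-point schemes (Ref. 12) and for methods using only products (Refs. 13, 14). The latter rest on unconstrained systems, which one exact subproblem solves.

In this paper, $H(x)=Bx-c$ with $\|B\|\le1$, a solution of (2) lies within unit distance of the starting point, and the goal is a feasible $x$ with $\theta(x)-\min_X\theta\le\epsilon^2$. A method is deterministic and sees $B$ only through subproblems, of which products are a special case. A subproblem with $r$ classes fixes one set of variables and uses $r-1$ different weights on the others. Ref. 1 is the case $r=2$. For each fixed $r$, we prove that the optimal number of subproblems has the order
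$$F_r(n,\epsilon)=\min\{1/\epsilon,\ (n^{r-1}/\epsilon)^{1/(2r-1)},\ n\}.\tag{3}$$

Thus reduced subproblems improve on products exactly in the range $n^{-2}\ll\epsilon\ll n^{-1/2}$. At $\epsilon=1/n$, they lower the count from order $n$ to order $n^{2/3}$. At $\epsilon=n^{-2}$, no deterministic active-set rule in this model improves on reading the matrix column by column by more than a constant factor. This separates active-set methods from interior-point methods by a nearly quadratic gap. We know of no earlier bound for general $B$ that improves on $\min\{1/\epsilon,n\}$ with reduced subproblems, and of no earlier separation valid for all rules.

Several ingredients are borrowed. The algorithm uses Peaceman-Rachford splitting (Ref. 15) with a linearizing metric as in Ref. 16. It rewards capped distances to the bounds, in the spirit of Freund, Roundy, and Todd (Ref. 17). Its separate treatment of a few large coordinates is related to partial updating (Ref. 18) and width reduction (Ref. 19). The lower bound uses a resisting oracle (Ref. 13), a freezing argument from discrepancy theory (Ref. 20), and a leverage-score symmetry argument (Ref. 21).

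Section 2 defines the model and the active-set estimate. Section 3 states the algorithm and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 combines the two bounds and treats strongly convex problems.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|y\|_Y^2=y^TYy$. The projection onto $X$ is $P_X$, and $t_+=\max\{t,0\}$. For an index set $J$, $B_J$ consists of the columns in $J$, and $G_J$ is the corresponding block of a diagonal matrix $G$.

## 2. Subproblems and Active-Set Estimate

A problem is *normalized* if $H(x)=Bx-c$, $\|B\|\le1$, $0\in X$, and (2) has a solution $x^*$ with $\|x^*\|\le1$. The matrix $B$ has $n$ columns and any number of rows. We fix such an $x^*$ and put
$$\theta^*=\theta(x^*),\qquad y^*=H(x^*),\qquad s^*=B^Ty^*.$$

**Definition 2.1.** A *call with $r$ classes* specifies the following data:

- a partition of $\{1,\dots,n\}$ into possibly empty classes $I_1,\dots,I_{r-1},A$, with $I=\bigcup_kI_k$;
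- vectors $h,f,\bar d$;
- diagonal matrices $D\succeq0$ and $E\succ0$ indexed by $I$, each constant on every $I_k$;
- a radius $\Delta\in(0,\infty]$, with $D\succ0$ if $\Delta=\infty$.

Among the solutions of
$$\min\ \tfrac12\|h+Bd\|^2+f^Td+\tfrac12d_I^TDd_I,\qquad\text{s.t. }d_A=\bar d_A,\ \ \|d_I\|_E\le\Delta,\tag{4}$$
the call returns the one with least $\|d_I\|_E$, together with $Bd$ and $B^T(h+Bd)$.

Taking $I=\emptyset$ gives products with $B$ and $B^T$. Subproblem (10) of Ref. 1 is the case $r=2$, $f=0$, $D=0$, $E=\mathrm{Id}$.

A *method* knows $X$ and $c$, chooses each call deterministically from the earlier answers, and returns a point of $X$. All other computation is free. Let $\mathcal C_r(n,\epsilon)$ be the least number of calls with $r$ classes with which some method achieves $\theta(x)-\theta^*\le\epsilon^2$ on every normalized problem.

We now define the active-set estimate. Until the end of Section 4, let $r\ge2$. For $0<\epsilon\le1$, put
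$$N=N(\epsilon)=\min\{(n/\epsilon)^{1/3},\ (n^{r-1}/\epsilon)^{1/(2r-1)}\},$$
$$\tau_k=\tau_k(\epsilon)=N^{-3/2}\min\{1,n/N^2\}^{k-1},\qquad 1\le k\le r-1.$$
If $\epsilon\ge n^{-1/2}$, the first expression defines $N$ and $N\le\sqrt n$. Otherwise the second does and $N\ge\sqrt n$. In both cases, substitution gives
$$n\tau_{r-1}=\epsilon N^{3/2},\qquad n\tau_{k-1}=N^2\tau_k\ \text{ whenever }\tau_k<\tau_{k-1}.\tag{5}$$
Let $\delta_i(x)=\min\{x_i-l_i,u_i-x_i\}$. A point $\hat x\in X$ defines the classes
$$\begin{aligned}
I_1&=\{i\mid\delta_i(\hat x)\ge\tau_1\},\\
I_k&=\{i\mid\tau_k\le\delta_i(\hat x)<\tau_{k-1}\},\qquad 2\le k\le r-1,\\
A&=\{i\mid\delta_i(\hat x)<\tau_{r-1}\}.
\end{aligned}\tag{6}$$

**Definition 2.2.** A point $\hat x\in X$ is *$\epsilon$-identifying* if
$$\theta(\hat x)-\theta^*\le\epsilon^2,\qquad\sum_{i:\ \delta_i(\hat x)<\tau_k}|\hat x_i-x_i^*|\le25rn\tau_k,\quad 1\le k\le r-1.\tag{7}$$

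**Remark 2.1.** For $r=2$, the only threshold is $\sqrt{\epsilon/n}$, a square-root rule like that of Ref. 1. Condition (7) replaces exact local identification by an $\ell_1$ error bound on the estimated active set. This bound can be maintained from the first iteration.

Given the classes, define $G=\operatorname{diag}(g_i)$ and $Y$ by
$$g_i=\Big(\frac{\epsilon}{N\tau_k}\Big)^2\ \ (i\in I_k),\qquad g_i=\frac1N\ \ (i\in A),\qquad Y=N(\mathrm{Id}-B_AB_A^T).\tag{8}$$
Then $0\preceq Y\preceq N\,\mathrm{Id}$. Finally, let $\tau_k'=\tau_k(\epsilon/2)$ and $\nu=\epsilon^2/(24rn)$. For $t\in[l_i,u_i]$, put
$$\phi_i(t)=\nu\sum_{k=1}^{r-1}\Big[\Big(1-\frac{t-l_i}{4\tau_k'}\Big)_++\Big(1-\frac{u_i-t}{4\tau_k'}\Big)_+\Big],\tag{9}$$
and put $\phi_i(t)=\infty$ elsewhere. Terms with an infinite bound are zero. Each $\phi_i$ is convex and polyhedral.

## 3. Active-Set Splitting Algorithm

**Algorithm 3.1.**

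**Step 0. Initialization.** Choose a tolerance $\epsilon_*\in(0,1]$. Set $\Lambda:=400r^2$, $\epsilon:=1$, and $\hat x:=P_X(-\nabla\theta(0))$.

**Step 1. Termination.** If $\epsilon\le\epsilon_*$, return $\hat x$.

**Step 2. Active-Set Estimate.** Form (6), (8), (9), and set $T:=\Lambda N$. Let $x^0$ be zero on $I_1$ and equal to $\hat x$ elsewhere. Let $s^0$ equal $\nabla\theta(\hat x)$ on $A$ and zero elsewhere. Set
$$a^0:=G^{1/2}x^0+G^{-1/2}s^0,\qquad y^0:=H(\hat x),\qquad(a,y):=(a^0,y^0),\qquad S:=\emptyset.$$

**Step 3. Reduced Subproblem.** Find $x$ and $y^+$ such that, with $s=B^Ty^+$,
$$Bx-c=y^++Y(y^+-y),\tag{10a}$$
$$g_i^{1/2}x_i+g_i^{-1/2}s_i=a_i,\qquad i\notin S,\tag{10b}$$
$$-s_i\in\partial\phi_i(x_i),\qquad i\in S.\tag{10c}$$

**Step 4. Projection.** Compute
$$p_i:=\arg\min_t\{\phi_i(t)+\tfrac12g_i(t-x_i+s_i/g_i)^2\},\qquad a^+:=a+2G^{1/2}(p-x).$$

**Step 5. Ratio Test.** Take the largest $\alpha\in(0,1]$ such that
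$$\|a+\alpha(a^+-a)-a^0\|_\infty\le\epsilon$$
and the step lengths used since Step 2, including $\alpha$, sum to at most $T$. Set
$$(a,y):=(a,y)+\alpha(a^+-a,\,y^+-y),\qquad S:=\{i\mid|a_i-a_i^0|=\epsilon\}.$$
If that sum is less than $T$, go to Step 3.

**Step 6. New Iterate.** Let $\bar x$ and $\bar p$ be the averages, with weights $\alpha/T$, of the vectors $x$ and $p$ computed since Step 2. Let $x'$ equal $\bar x$ on $I$ and $\bar p$ on $A$. Set
$$\hat x^+:=(1-1/\Lambda)x'+\hat x/\Lambda.$$
Replace $(\hat x,\epsilon)$ by $(\hat x^+,\epsilon/2)$ and go to Step 1.

**Remark 3.1.** We call one passage from Step 2 to Step 6 a *phase*. The set $S$ collects the indices that block the ratio test. Their bounds are treated exactly for the rest of the phase. This requires a convex program with $|S|\le400r^2N$ variables and known data, whose solution is not counted as a call.

## 4. Global Complexity

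We first check that the steps can be carried out.

**Lemma 4.1.** Steps 3–5 are well defined, and $S$ only grows during a phase. Step 3 needs $O(1)$ calls with $r$ classes, plus $O(1)$ calls for each index newly added to $S$.

**Proof.** Suppose first that $S=\emptyset$. Eliminating $x$ from (10) and using (8), we get
$$[(N+1)\mathrm{Id}+B_IG_I^{-1}B_I^T]\,y^+=BG^{-1/2}a-c+Yy.\tag{11}$$
The right-hand side $h$ costs $O(1)$ products. Make the call (4) with this $h$ and with $f=\bar d=0$, $D=(N+1)G_I$, $\Delta=\infty$. Its optimality condition shows that $y^+=(h+Bd)/(N+1)$ solves (11). The resulting triple $(x,y^+,s)$ is affine in $a$, and its linear part is fixed during the phase.

For general $S$, equations (10a) and (10b) give $y^+=\Omega^{-1}(B_Sx_S+h')$ for some $\Omega\succ0$ and $h'$. Then (10c) is the optimality condition of
$$\min_{x_S}\ \tfrac12\|B_Sx_S+h'\|_{\Omega^{-1}}^2+\sum_{i\in S}\phi_i(x_i).$$
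This is equivalent to a feasible convex quadratic program that is bounded below, so it has a solution. Any solution of (10) also solves the system with $S=\emptyset$ after $a_S$ is suitably changed. Hence it can be found without further calls from the affine map above, once its value at $a$ and its linear part on the unit vectors $e_i$, $i\in S$, are known. Each of the latter is computed once per phase.

Finally, (10c) gives $p_i=x_i$ and $a_i^+=a_i$ for $i\in S$. The other indices satisfy $|a_i-a_i^0|<\epsilon$. Thus a positive $\alpha$ exists and no index leaves $S$. $\square$

Put $q=s+G(p-x)$. By Step 4, $p\in X$ and $-q_i\in\partial\phi_i(p_i)$. Define
$$\pi_i=q_i(x_i^*-p_i)+2r\nu.$$

**Lemma 4.2.** We have $\pi_i\ge0$. If $\beta\in\{l_i,u_i\}$ and $|p_i-\beta|<4\tau_k'$, then $\pi_i\ge\nu|x_i^*-\beta|/(4\tau_k')$.

**Proof.** Write $-q_i$ as a normal to $[l_i,u_i]$ at $p_i$ plus $\nu$ times a sum of subgradients of the hinge functions in (9). Multiply by $p_i-x_i^*$. The normal contributes a nonnegative amount. Each of the at most $2r$ hinges is convex with values in $[0,1]$ on the interval, so it contributes at least $-\nu$.

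If $|p_i-\beta|<4\tau_k'$, the hinge belonging to $\beta$ and $k$ contributes exactly
$$\nu\,\frac{|x_i^*-\beta|-|p_i-\beta|}{4\tau_k'}\ \ge\ \nu\,\frac{|x_i^*-\beta|}{4\tau_k'}-\nu.\qquad\square$$

In the next three statements, we consider a phase that starts at an $\epsilon$-identifying point $\hat x$. For every $x\in\mathbb R^n$,
$$\theta(x)-\theta^*=s^{*T}(x-x^*)+\tfrac12\|B(x-x^*)\|^2.\tag{12}$$
If $s_i^*\ne0$, then $x_i^*$ is at a bound, and $s_i^*(x_i-x_i^*)\ge|s_i^*|\delta_i(x)$ for all $x\in X$. Therefore
$$\sum_k\tau_k\sum_{i\in I_k}|s_i^*|\le\epsilon^2,\qquad\|y^0-y^*\|^2\le2\epsilon^2.\tag{13}$$
Let $a^*=G^{1/2}x^*+G^{-1/2}s^*$.

**Lemma 4.3.** We have $a^*-a^0=v+v'$ with $\|v\|^2\le3N\epsilon^2$ and $\|v'\|_1\le25r^2N\epsilon$.

**Proof.** Write
$$a^*-a^0=G^{1/2}(x^*-x^0)+G^{-1/2}(s^*-s^0).$$
Let $v$ consist of the first term on $I_1$ and the second term on $A$. On $I_1$, we have $g_i=N\epsilon^2$ and $x_i^0=0$, so that part has squared norm at most $N\epsilon^2$. By (13), the part on $A$ has squared norm at most $2N\epsilon^2$.

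By (5) and (7), the first term has $\ell_1$ norm at most
$$\frac{\epsilon}{N\tau_k}\,25rn\tau_{k-1}=25rN\epsilon$$
on each nonempty $I_k$ with $k\ge2$. On $A$, its $\ell_1$ norm is at most $N^{-1/2}25rn\tau_{r-1}=25rN\epsilon$. By (13), the second term has $\ell_1$ norm at most $N\epsilon$ on $I$. The total is at most $[25r(r-1)+1]N\epsilon$. $\square$

The Euclidean norm of $v'$ may be large. The ratio test ensures that only its $\ell_1$ norm enters the analysis. Define
$$e=\sum_i\pi_i+s^{*T}(p-x^*)+\|y^+-y^*\|^2.$$
All three terms are nonnegative. A bar denotes the average over the phase with weights $\alpha/T$.

**Lemma 4.4.** The phase has at most $2T+1$ inner iterations. At its end, $|S|\le T$ and
$$\|a-a^0\|^2\le T\epsilon^2,\qquad\|y-y^*\|_Y^2\le T\epsilon^2/4,\qquad\bar e\le\epsilon^2/8.\tag{14}$$

**Proof.** Every inner iteration but the last has $\alpha=1$ or enlarges $S$. Hence the phase ends after at most $T+|S|+1$ iterations.

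For $i\notin S$,
$$a_i^+=g_i^{1/2}p_i+g_i^{-1/2}q_i,\qquad g_i^{1/2}p_i-g_i^{-1/2}q_i=g_i^{1/2}x_i-g_i^{-1/2}s_i.$$
Together with (10b), this gives
$$(a_i^+-a_i^*)^2-(a_i-a_i^*)^2=4(p_i-x_i^*)(q_i-s_i^*)-4(x_i-x_i^*)(s_i-s_i^*).$$
For $i\in S$, both sides vanish. By (10a),
$$\begin{aligned}
(x-x^*)^T(s-s^*)&=\|y^+-y^*\|^2+(y^+-y)^TY(y^+-y^*)\\
&\ge\|y^+-y^*\|^2+\tfrac12\|y^+-y^*\|_Y^2-\tfrac12\|y-y^*\|_Y^2.
\end{aligned}$$
Let $\Phi(a,y)=\|a-a^*\|^2+2\|y-y^*\|_Y^2$. Since $8rn\nu=\epsilon^2/3$, we obtain
$$\Phi(a^+,y^+)+4e\le\Phi(a,y)+\epsilon^2/3.$$
By convexity, Step 5 increases $\Phi$ by at most $\alpha(\epsilon^2/3-4e)$. Summing over the phase and using (13), we find that the final pair $(a,y)$ satisfies
$$\|a-a^0\|^2-2(a-a^0)^T(a^*-a^0)+2\|y-y^*\|_Y^2+4T\bar e\le4N\epsilon^2+T\epsilon^2/3.$$
Lemma 4.3 and $\|a-a^0\|_\infty\le\epsilon$ give
$$2(a-a^0)^T(a^*-a^0)\le\tfrac12\|a-a^0\|^2+(6+50r^2)N\epsilon^2.$$
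Since $(10+50r^2)N\le T/6$, it follows that
$$\tfrac12\|a-a^0\|^2+2\|y-y^*\|_Y^2+4T\bar e\le T\epsilon^2/2.$$
This proves (14). Moreover, $|S|\epsilon^2\le\|a-a^0\|^2$, so $|S|\le T$. $\square$

**Proposition 4.1.** The point $\hat x^+$ is $(\epsilon/2)$-identifying.

**Proof.** Summing the updates of Step 5 gives
$$\bar p-\bar x=\frac{G^{-1/2}(a-a^0)}{2T},\qquad B\bar x-c=\overline{y^+}+\frac{Y(y-y^0)}{T}.$$
Recall that $\Lambda\ge1600$. The ratio test, (13), and (14) yield
$$|\bar p_i-\bar x_i|\le\frac{\tau_k}{2\Lambda}\ \ (i\in I_k),\qquad\|\bar p_A-\bar x_A\|\le\frac\epsilon{80},\qquad\frac{\|Y(y-y^0)\|}{T}\le\frac\epsilon{40}.\tag{15}$$

*Feasibility.* We have $\delta_i(\hat x)\ge\tau_k$ on $I_k$ and $x'_A=\bar p_A$. By the first bound in (15), every finite bound satisfies
$$\hat x_i^+-l_i\ge(1-1/\Lambda)(\bar p_i-l_i),\qquad u_i-\hat x_i^+\ge(1-1/\Lambda)(u_i-\bar p_i).\tag{16}$$
As $\bar p\in X$, we get $\hat x^+\in X$.

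*Objective value.* By (13) and (15),
$$s^{*T}(x'-\bar p)\le\frac{\epsilon^2}{2\Lambda},\qquad\|B(x'-x^*)-(\overline{y^+}-y^*)\|\le\frac\epsilon{20}.$$
Thus (12) and the Jensen inequality give
$$\theta(x')-\theta^*\le\bar e+\epsilon^2/(2\Lambda)+\epsilon^2/400.$$
By convexity, passing to $\hat x^+$ adds at most $\epsilon^2/\Lambda$ to this bound. With (14), we get $\theta(\hat x^+)-\theta^*\le\epsilon^2/4$.

*Identification.* Fix $k$ and let $J=\{i\mid\delta_i(\hat x^+)<\tau_k'\}$. For $i\in J$, choose a bound $\beta_i$ with $|\hat x_i^+-\beta_i|<\tau_k'$. By (16), $|\bar p_i-\beta_i|<2\tau_k'$. All values $p_i$ lie on one side of $\beta_i$, so the iterations with $|p_i-\beta_i|<4\tau_k'$ carry at least half of the weight. Lemma 4.2 gives $\bar\pi_i\ge\nu|x_i^*-\beta_i|/(8\tau_k')$. Therefore
$$\sum_{i\in J}|\hat x_i^+-x_i^*|\le n\tau_k'+8\tau_k'\bar e/\nu\le25rn\tau_k'.\qquad\square$$

**Theorem 4.1.** Let $r\ge2$. On every normalized problem, Algorithm 3.1 returns $\hat x\in X$ with $\theta(\hat x)-\theta^*\le\epsilon_*^2$ after $O(r^3N(\epsilon_*))$ calls with $r$ classes. For $r=2$, this is $O((n/\epsilon_*)^{1/3})$.

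**Proof.** Since $\nabla\theta$ is 1-Lipschitz, the projected gradient step in Step 0 gives $\theta(\hat x)-\theta^*\le1/2$ and $\|\hat x-x^*\|\le1$. As $\tau_k(1)=n^{-1/2}$, this point is 1-identifying. By Proposition 4.1, every phase starts at an $\epsilon$-identifying point.

By Lemmas 4.1 and 4.4, a phase costs $O(r^2N(\epsilon))$ calls. Since $N(\epsilon/2)\ge2^{1/(2r-1)}N(\epsilon)$, the sum over the phases is $O(r^3N(\epsilon_*))$. $\square$

## 5. Lower Bound

In this section, $r\ge1$, $X=\mathbb R^n_+$, and $B$ is an orthogonal projector constructed in response to the calls. The notation is independent of Sections 3 and 4.

We maintain a candidate solution and a candidate certificate of infeasibility. A call is answered by perturbing both inside one of its classes. The first lemma supplies perturbations that are long but nearly nonnegative.

**Lemma 5.1.** Let $t,b$ be positive integers. Let $Z\subset\mathbb R^J$ be a subspace with $\dim Z\le b$, where $|J|\ge16tb$. Then there are $\zeta\perp Z$ and $j\in J$ such that
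$$\zeta_j=t,\qquad|\zeta_i|\le\tfrac12\ \ (i\ne j),\qquad\sum_{i\ne j}\zeta_i^2\le t/2.$$

**Proof.** Choose uniformly at random an index $j$ and $4t$ disjoint subsets of $J\setminus\{j\}$, each of size $4b-1$. Let $C$ be one of these subsets together with $j$. Let $\Pi_C$ be the orthogonal projector of $\mathbb R^C$ onto the restriction of $Z$ to $C$.

The trace of $\Pi_C$ is at most $b$. Given $C$, the index $j$ is uniform among its $4b$ elements. Hence $(\Pi_C)_{jj}\le1/2$ with probability at least $1/2$. For some outcome, at least $2t$ of the sets have this property. For each such set, the vector
$$\frac{(\mathrm{Id}-\Pi_C)e_j}{1-(\Pi_C)_{jj}},$$
extended by zero, is orthogonal to $Z$. Its $j$th entry is 1 and its squared norm is at most 2. The supports of these vectors meet only in $j$. Take $\zeta$ to be half the sum of $2t$ of them. $\square$

For $\gamma>0$, a *$\gamma$-state* consists of subspaces $\mathcal P,\mathcal Q$ and vectors $z,s$ such that
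$$\mathcal P\perp\mathcal Q,\qquad z\perp\mathcal Q,\qquad s\perp\mathcal P,\qquad z^Ts=\gamma.$$
An orthogonal projector is *compatible* with the state if it vanishes on $\mathcal P$ and is the identity on $\mathcal Q$.

**Lemma 5.2.** Consider a $\gamma$-state and a call (4). Suppose that $\xi$ and $\sigma$:

(i) have disjoint supports contained in the same class of the call;

(ii) are both orthogonal to $\mathcal P,\mathcal Q,z,s,h,f,\bar d$;

(iii) satisfy $\|\xi\|\|\sigma\|=2\gamma$.

Then there is a $\gamma$-state $(\mathcal P',\mathcal Q',z+\xi,s+\sigma)$, with $\mathcal P'\supset\mathcal P$ and $\mathcal Q'\supset\mathcal Q$, such that all projectors compatible with it give the same answer to the call. Moreover,
$$h\in\mathcal P'+\mathcal Q',\qquad\dim\mathcal P'\le\dim\mathcal P+2,\qquad\dim\mathcal Q'\le\dim\mathcal Q+1.$$

**Proof.** Put $\omega=\|\sigma\|/\|\xi\|$ and
$$v=s+\tfrac12(\sigma-\omega\xi),\qquad\eta=\tfrac12(\sigma+\omega\xi).$$
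By (i)–(iii),
$$v+\eta=s+\sigma,\qquad v^T\eta=0,\qquad v^T(z+\xi)=\gamma-\tfrac12\|\xi\|\|\sigma\|=0,\qquad v\perp\mathcal P.$$
Let $\Pi'$ be the projector onto $\mathcal Q'=\mathcal Q+\mathbb Rv$. Then $\Pi'\eta=0$. Let $d$ be the answer to the call for $B=\Pi'$, and set
$$\mathcal P'=\mathcal P+\operatorname{span}\{d-\Pi'd,\ h-\Pi'h\}.$$

We claim that $\eta^Td=0$. If $\eta$ is supported in $A$, then $\eta^Td=\eta^T\bar d=0$. Otherwise $\eta$ is supported in one $I_k$, where $D$ and $E$ are constant. Removing from $d$ its component along $\eta$ leaves $\Pi'd$ and $f^Td$ unchanged and does not increase $d_I^TDd_I$. It strictly decreases $\|d_I\|_E$ unless that component is zero. Since $d$ is the solution of least norm, the claim follows.

We also have $\eta^Th=0$ and $v\in\mathcal Q'$. Hence $s+\sigma=v+\eta$ is orthogonal to $\mathcal P'$. The other conditions of a $\gamma$-state follow from (i), (ii), and the displayed identities.

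Let $\Pi$ be compatible with the new state. Then $\Pi d=\Pi'd$ and $\Pi h=\Pi'h$. The objective of (4) therefore has the same gradient at $d$ for both matrices, so $d$ solves (4) for $\Pi$. Any other solution $\tilde d$ for $\Pi$ has $\Pi\tilde d=\Pi d$, by strict convexity of the squared norm. Thus $\Pi'\tilde d=\Pi'd$, and $\tilde d$ also solves (4) for $\Pi'$. So $d$ remains the solution of least norm, and the returned products agree. $\square$

To keep both candidates nonnegative, we give them $r+1$ different scales. A call with $r$ classes must put substantial parts of two scales into one class.

**Theorem 5.1.** Let $K=1024r(r+1)$, and let $1\le t\le T$ be integers with $KtT\le n$. For every deterministic method making at most $T-1$ calls with $r$ classes, there is a solvable normalized problem on which its output $\hat x$ satisfies
$$\|H(\hat x)\|\ge\frac{t^{r-1}}{6K^rT^r}.$$
In this problem, $X=\mathbb R^n_+$ and $B$ is an orthogonal projector.

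**Proof.** Put
$$m=256rtT,\qquad\rho=\frac{4(r+1)m}{t^2}=\frac{KT}{t}\ge1,\qquad\gamma_0=(r+1)m\rho^{-r},\qquad R^2=6(r+1)mt.$$
We construct a problem with a solution of norm at most $R$. Since $R$ is fixed in advance, we may rescale the method accordingly and divide $c$ by $R$ at the end. We also append a last call with $I=\emptyset$ and $h=\hat x$, so there are at most $T$ calls.

*Initial state.* Choose disjoint groups $U_0,\dots,U_r\subset\{3,\dots,n\}$ of size $m$. Set
$$c=\sqrt{\gamma_0}\,(e_1-e_2),$$
$$x=2\sqrt{\gamma_0}\,e_1+\sum_{k=0}^r\rho^{-k}\mathbf 1_{U_k},\qquad s=\sqrt{\gamma_0}\,e_2+\sum_{k=0}^r\rho^{k-r}\mathbf 1_{U_k}.$$
Throughout, $z=x-c$. With $\mathcal P=\{0\}$ and $\mathcal Q=\mathbb Rc$, this is a $2\gamma_0$-state, and $c^Ts=-\gamma_0$. Define
$$\Psi(x)=\sum_k\sum_{i\in U_k}(1-\rho^kx_i)_+^2,\qquad\Psi'(s)=\sum_k\sum_{i\in U_k}(1-\rho^{r-k}s_i)_+^2.$$
Both are zero initially. We show by induction that $x,s\ge0$ and that each call increases each of $\Psi,\Psi'$ by at most $3t$.

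*Answering a call.* Each group has at least $m/r$ elements in some class. There are $r+1$ groups and $r$ classes. Hence two groups $U_k,U_\ell$, with $k<\ell$, each have at least $m/r$ elements in the same class $J$.

Since $\Psi\le3tT$, at most $12tT$ indices of $U_k$ have $\rho^kx_i<1/2$. The analogous bound holds for $s$. Thus each of the sets
$$\{i\in U_k\cap J\mid\rho^kx_i\ge\tfrac12\},\qquad\{i\in U_\ell\cap J\mid\rho^{r-\ell}s_i\ge\tfrac12\}$$
has at least $128tT$ elements.

The span of $\mathcal P,\mathcal Q,z,s,h,f,\bar d,\nabla\Psi(x),\nabla\Psi'(s)$ has dimension at most $2(T-1)+T+7\le8T$. Apply Lemma 5.1, with $b=8T$, to its restriction to each of the two sets. This gives vectors $\zeta$ and $\zeta'$. Their norms are at least $t$, so
$$\|\rho^{-k}\zeta\|\,\|\rho^{\ell-r}\zeta'\|\ge t^2\rho^{1-r}=4\gamma_0.$$
Choose $\lambda\in(0,1]$ such that $\xi=\lambda\rho^{-k}\zeta$ and $\sigma=\rho^{\ell-r}\zeta'$ satisfy $\|\xi\|\|\sigma\|=4\gamma_0$. Answer the call by Lemma 5.2, and replace $x,s$ by $x+\xi,s+\sigma$.

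The entries of $\zeta$ and $\zeta'$ are at least $-1/2$, so nonnegativity is preserved. For $\psi(w)=(1-w)_+^2$ and $w,w+\delta\ge0$,
$$\psi(w+\delta)\le\psi(w)+\psi'(w)\delta+\min\{\delta^2,2|\delta|\}.$$
The linear terms sum to zero by orthogonality. Hence $\Psi$ and $\Psi'$ increase by at most $2t+t/2\le3t$. This completes the induction.

*The final problem.* At each call, $\xi\perp z$, $\sigma\perp s$, and $\|\xi\|^2,\|\sigma\|^2\le2t^2$. Since $z\perp c$, the final vectors satisfy
$$\|x\|^2,\ \|s\|^2\le5(r+1)m+2Tt^2\le R^2.$$
Let $B$ be the projector onto the final $\mathcal Q$. It is compatible with every state, so it reproduces all the answers. As $Bz=0$ and $Bc=c$, the nonnegative vector $x$ solves $Bx=c$.

The last call gives $\hat x-B\hat x\in\mathcal P$, which is orthogonal to $s$. The first two coordinates of $s$ were never changed. Since $\hat x,s\ge0$,
$$s^T(B\hat x-c)=s^T\hat x+\gamma_0\ge\gamma_0.$$
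Thus $\|B\hat x-c\|\ge\gamma_0/R$. After normalization, the residual is at least $\gamma_0/R^2=\rho^{-r}/(6t)$, as claimed. $\square$

## 6. Sharp Complexity and Strongly Convex Problems

**Theorem 6.1.** For every $r\ge1$, there are constants $c_r,C_r>0$ such that, for all $n\ge1$ and $0<\epsilon\le1$,
$$c_rF_r(n,\epsilon)-1\le\mathcal C_r(n,\epsilon)\le C_rF_r(n,\epsilon).$$
The lower bound holds already for solvable equations on $\mathbb R^n_+$ whose matrix is an orthogonal projector.

**Proof.** The accelerated projected gradient method gives $\theta(x^k)-\theta^*\le2/(k+1)^2$ after $k$ gradient evaluations (Ref. 10, Theorem 4.4). Also, $n$ products determine $B$. Together with Theorem 4.1 for $r\ge2$, these facts give the upper bound.

For the lower bound, consider a successful method with $T-1$ calls. If $KT>n$, there is nothing to prove. Otherwise, apply Theorem 5.1 with
$$t=\min\{T,\lfloor n/(KT)\rfloor\}\ge\min\{T,n/(2KT)\}.$$
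We obtain
$$\sqrt2\,\epsilon\ge\frac1{6K^r}\min\Big\{\frac1T,\ \frac{n^{r-1}}{(2K)^{r-1}T^{2r-1}}\Big\}.$$
Whichever term attains the minimum, $T\ge c_rF_r(n,\epsilon)$. $\square$

The difficulty persists when the solution of (2) is unique and the Hessian is positive definite.

**Corollary 6.1.** Let $\kappa\ge3$ and $F=\min\{\sqrt\kappa,\ n^{1/3}\kappa^{1/6},\ n\}$. Consider normalized problems (2) with $B^TB\succeq\mathrm{Id}/\kappa$, and calls with two classes.

(i) For $0<\delta\le1/2$, a feasible point within distance $\delta$ of $x^*$ can be found with $O(F\log(1/\delta))$ calls.

(ii) Every deterministic method that always finds the active set at $x^*$, or a feasible point within distance $\kappa^{-1/2}$ of $x^*$, needs at least $c_0F-2$ calls in the worst case. Here $c_0>0$ is an absolute constant.

**Proof.** Accuracy $\epsilon^2=1/(8\kappa)$ implies $\|x-x^*\|\le1/2$. Apply Theorem 6.1 repeatedly, translating and rescaling the problem each time. This proves (i).

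For (ii), take a solvable normalized problem $\Pi x=c$, $x\ge0$, where $\Pi$ is an orthogonal projector. With $\mu=1/(\kappa-1)$, consider
$$\min_{x\ge0}\ \frac{\|\Pi x-c\|^2+\mu\|x\|^2}{2(1+\mu)}.$$
The Hessian has its eigenvalues in $[1/\kappa,1]$, and one call for $\Pi$ answers any call for this problem. The solution $x_\mu$ satisfies $\|x_\mu\|\le1$ and $\|\Pi x_\mu-c\|\le\sqrt\mu$. Once its active set is known, one further call computes $x_\mu$. Either task therefore yields $x\ge0$ with $\|\Pi x-c\|\le2\sqrt\mu$. Apply the lower bound of Theorem 6.1 with $\epsilon=\sqrt{2\mu}$. $\square$

**Remark 6.1.** For affine $H$, one trial step of the algorithm of Ref. 1, with least-norm subproblem solutions, uses a bounded number of calls with two classes. For large $n$, it therefore needs $\Omega(n)$ trial steps on some normalized problem to reach the residual $n^{-2}$. No deterministic change of its active-set estimate, radius update, or combination of directions removes the bound on the number of calls.

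**Remark 6.2.** The upper bound is proved only for affine $H$, and it counts calls, not arithmetic operations. We have not tested Algorithm 3.1 numerically. The lower bound does not cover randomized methods, or methods that read entries of $B$ without being charged. Nor does it cover Newton systems with unboundedly many distinct weights, such as those of interior-point or Fischer-Burmeister methods. We do not know whether a randomized choice of active sets can improve on (3).
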